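# Weak pure adaptive search under random linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the lattice $\{1,\dots,k\}^n$, weak pure adaptive search with uniform sampling needs an expected number of iterations linear in $n$ when the objective values are distinct. Ties can make this number exponential. We determine how far ties can be overcome by adding a random linear function with $W$ possible values for each coefficient. For fixed $k$ and independent, uniformly chosen coefficients, the worst expected number of iterations over all objectives and feasible sets is
$$(1+o(1))\left[\,n\log k+\left(1+\frac{k-1}{W}\right)^{n}\right]$$
as $n\to\infty$, uniformly in $W$. No joint distribution with $W$ values per coefficient has an asymptotically smaller worst case. Thus linear complexity can be guaranteed exactly when $(k-1)n/W\le\log n+O(1)$. For MAXCLIQUE with independent vertex weights uniform on $\{1,\dots,W\}$, the expected number of iterations is polynomial on all graphs exactly when $W=\Omega(n/\log n)$. The main tool is an isolation lemma that controls ties at every rank.

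*Keywords:* Global optimization; Discrete optimization; Random search; Lower bounds; Smoothed analysis; Isolation lemma

## 1. Introduction

Pure adaptive search (PAS) is an idealized method that draws each iterate from the points better than the current one [10,15]. Zabinsky, Wood, Steel and Baritompa [16] studied it on finite domains. They also introduced *weak* PAS, which accepts equally good points as well, as a closer model of practical algorithms. Both versions take $O(n)$ expected iterations on $\{1,\dots,k\}^n$ when sampling is uniform and the values are distinct.

As those authors point out, combinatorial objectives often take very few values. Ties are then unavoidable, and their bounds for weak PAS depend on the hazard rate or on ratios of successive level sizes. The later theory of hesitant adaptive search gives the mean [2] and the distribution [14] of the number of iterations, and allows noisy evaluations [7]. It too takes the probabilities of improvement, or bounds on them, as given.

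Here we ask how large the class of small-range problems with linear complexity is. Ordering tied points lexicographically removes all ties, but makes the range as large as the domain. Instead we take an arbitrary objective on an arbitrary subset of the lattice and, in the manner of smoothed analysis [12], add a random linear function with $W$ possible values per coefficient. This includes every 0–1 problem with a linear objective whose costs are drawn from $\{1,\dots,W\}$.

For fixed $k$, uniform sampling and independent uniform coefficients, we show that the worst case is asymptotically the sum of two terms. One is the $n\log k$ of [16]. The other, $(1+(k-1)/W)^n$, is the cost of ties. An example shows that this sum cannot be lowered asymptotically by changing the $W$ values, their probabilities or their dependence. In particular, about $n/\log n$ cost values give linear complexity on every 0–1 feasible set, although the range then has only $O(n^2/\log n)$ elements.

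The closest earlier work on ties concerns the isolation lemma of Mulmuley, Vazirani and Vazirani [9], which bounds the probability that random weights give a unique optimum. Klivans and Spielman [6] treated integer vectors and Ta-Shma [13] gave an injective proof. Faber and Harris [3,4] sharpened the bound and found the extremal family. Beier and Vöcking [1] and Röglin and Teng [11] estimated the gaps between the best few solutions.

Those statements do not suffice for weak PAS, which can be delayed at any rank. Moreover, when $W$ is near $n/\log n$, the probability of a unique optimum can tend to zero. Our starting point is Ta-Shma's device of subtracting a solution from the weight vector, in the form for arbitrary weight values given in [3]. We extend it to all ranks, to subsets of the coordinates and to pairs of solutions.

## 2. Analysis of perturbed PAS

### 2.1. Terminology

Let $n,k\ge2$, let $S\subseteq\{1,\dots,k\}^n$ have $N\ge1$ points, and let $f:S\to\mathbb R$ be the function to be minimized. Weak PAS starts at a uniform point of $S$. From $x$ it moves to a uniform point of $\{y\in S:f(y)\le f(x)\}$. Write $T(f)$ for the expected number of points drawn up to and including the first minimizer. As in [16], we count iterations and not the work needed to perform one. Logarithms are natural.

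Let $f$ take $K$ values, and let $P_j$ be the number of points whose value is among the $j$ smallest, with $P_0=0$. The only result we quote is [16, Theorem 1(ii)], which for uniform sampling reads
$$T(f)=1+\sum_{j=2}^K\frac{P_j-P_{j-1}}{P_{j-1}}. \tag{1}$$

For $w\in\mathbb R^n$ put $f_w(x)=f(x)+w\cdot x$. The vector $w$ is drawn once, after $S$ and $f$ are fixed. For a positive integer $W$, call a random vector $w$

- *$W$-spread* if its coordinates are independent and $P(w_i=t)\le1/W$ for all $i$ and $t$;
- *$W$-valued* if each coordinate has at most $W$ possible values, with any dependence allowed.

Our upper bounds hold for all $W$-spread vectors and our main lower bound for all $W$-valued vectors. A uniform element of $\{1,\dots,W\}^n$ is both. Throughout,
$$\lambda=1+\frac{k-1}{W},\qquad \Lambda=\lambda^n,\qquad \ell=\frac{(k-1)n}{W},$$
so that $\Lambda\le e^\ell$.

For an integer $1\le M\le N$, let $A_M(w)$ be the set of points $x$ such that fewer than $M$ points are strictly better than $x$ under $f_w$. Put $Q_M=|A_M(w)|$. Without ties, $Q_M=M$. Let $L_M(w)$ consist of the points of $A_M(w)$ with the largest value, and let $D_M(w)=A_M(w)\setminus L_M(w)$. Then $|D_M(w)|\le M-1$.

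With the numbers $P_j$ taken for $f_w$, we have $Q_M=P_j$ when $P_{j-1}<M\le P_j$. For $j\ge2$, the sum of $Q_M/(M(M-1))$ over these $M$ telescopes to $(P_j-P_{j-1})/P_{j-1}$. Hence (1) gives
$$T(f_w)\le1+\sum_{M=2}^N\frac{Q_M}{M(M-1)}. \tag{2}$$

Finally, for $I\subseteq\{1,\dots,n\}$ let $x_I$ be the restriction of $x$ to $I$, and define
$$\rho_I(w,x)=\#\{y\in S:f_w(y)<f_w(x)\}+\#\{y\in S:f_w(y)=f_w(x),\ y_I=x_I\}.$$
If $I$ contains every coordinate, then $\rho_I(w,x)\le M$ says that $x\in A_M(w)$.

### 2.2. General analysis

In Sections 2.2 and 3.1, $w$ is $W$-spread. We first reduce to uniform coefficients.

Let $q_i$ be the quantile function of $w_i$. We may generate $w_i$ as $q_i((U_i+J_i-1)/W)$, with $U_i$ uniform on $(0,1)$, $J_i$ uniform on $\{1,\dots,W\}$, and all of these variables independent. The numbers $c_i(j)=q_i((U_i+j-1)/W)$ are almost surely distinct. Indeed, equality of two consecutive ones makes $q_i$ constant on an interval of length $1/W$. That interval must correspond exactly to an atom of mass $1/W$, which is possible for only finitely many $U_i$.

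After conditioning on the $U_i$, we may therefore assume in every upper bound that $w$ is uniform on
$$\Omega=\prod_{i=1}^n\{c_i(1),\dots,c_i(W)\},\qquad c_i(1)<\dots<c_i(W).$$
For $w\in\Omega$, define $j_i(w)$ by $w_i=c_i(j_i(w))$.

Let $X\subset\mathbb Z^n$ be finite, let $F:X\to\mathbb R$, and put $F_w(x)=F(x)+w\cdot x$. The *$I$-label* of a pair $(w,x)\in\Omega\times X$ is the vector $z$ given by
$$z_i=j_i(w)-x_i\quad(i\in I),\qquad z_i=j_i(w)\quad(i\notin I).$$
When $I=\{1,\dots,n\}$ we call it the *full label*. The label and the point determine $w$, so distinct pairs with a common label have distinct points. Two pairs $(w,x)$ and $(v,y)$ with a common $I$-label have $v=w$ if and only if $y_I=x_I$.

**Lemma 1.** *Every nonempty collection of pairs with a common $I$-label has a member $(w,x)$, called its leader, such that every member $(v,y)$ satisfies*
$$F_w(y)\le F_w(x)-\tfrac12\|v-w\|_1 .$$

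**Proof.** Let $z$ be the label, and extend each $c_i$ to a strictly increasing function on $\mathbb Z$. For $i\notin I$ put $G_i(t)=c_i(z_i)t$. For $i\in I$ choose $G_i:\mathbb Z\to\mathbb R$ with
$$G_i(t+1)-G_i(t)=\tfrac12\bigl(c_i(z_i+t)+c_i(z_i+t+1)\bigr).$$
We claim that any two members $(w,x)$ and $(v,y)$ satisfy
$$G_i(y_i)-G_i(x_i)-w_i(y_i-x_i)\ge\tfrac12|v_i-w_i|. \tag{3}$$
Both sides vanish if $i\notin I$ or $y_i=x_i$. Otherwise $w_i=c_i(z_i+x_i)$ and $v_i=c_i(z_i+y_i)$.

If $y_i>x_i$, the left side is the sum of $G_i(t+1)-G_i(t)-w_i$ over $x_i\le t<y_i$. These terms are nonnegative, and the last is at least $(v_i-w_i)/2$. If $y_i<x_i$, it is the sum of $w_i-(G_i(t+1)-G_i(t))$ over $y_i\le t<x_i$. These terms are nonnegative, and the first is at least $(w_i-v_i)/2$. This proves (3).

Put $g(x)=F(x)+\sum_iG_i(x_i)$. Summing (3) gives
$$g(y)-g(x)\ge F_w(y)-F_w(x)+\tfrac12\|v-w\|_1 .$$
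A member whose point maximizes $g$ is a leader. □

The labelling may be viewed as a discrete form of Minty's parametrization of a monotone operator [8]. We record a consequence:

(∗) Suppose that some pairs share a full label, and that for each of them, say $(w,x)$, fewer than $M$ points are strictly better than $x$ under $F_w$. Then there are at most $M$ pairs.

This holds because, under the leader's weights, the point of every other member is strictly better than the leader's point.

**Theorem 2.** *Let $w$ be $W$-spread. For every $I$ and every real $m\ge0$,*
$$E\,\#\{x\in S:\rho_I(w,x)\le m\}\le m\lambda^{|I|}.$$
*In particular, $E\,Q_M\le M\Lambda$ for $1\le M\le N$.*

**Proof.** Group the pairs $(w,x)\in\Omega\times S$ with $\rho_I(w,x)\le m$ by their $I$-labels. There are at most $(W+k-1)^{|I|}W^{n-|I|}=W^n\lambda^{|I|}$ groups.

Let $(w,x)$ lead a group containing $(v,y)$. If $y_I\ne x_I$, Lemma 1 gives $f_w(y)<f_w(x)$. If $y_I=x_I$, it gives $f_w(y)\le f_w(x)$. In both cases $y$ is counted by $\rho_I(w,x)$. So each group has at most $m$ members, and we divide by $|\Omega|=W^n$. □

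For linear 0–1 problems, the case $M=1$ is essentially contained in the argument of [13]. Substituting the bound for all $M$ in (2) gives our first estimate for weak PAS.

**Corollary 3.** *If $w$ is $W$-spread, then $E\,T(f_w)\le1+\Lambda\sum_{j=1}^{N-1}1/j$.*

As $W\to\infty$ this tends to the exact value for distinct objective values in [16, Corollary 6(ii)]. For fixed $k$ it gives linear complexity once $W$ is of order $n$. To reach the true threshold we must replace the product of $\Lambda$ and $\log N$ by their sum.

## 3. Bounds on performance

### 3.1. Upper bounds

We improve the bound $E\,Q_M\le M\Lambda$ separately at low and high ranks. In both cases we apply Theorem 2 to a random set of coordinates. Constants in $O_k(\cdot)$ depend only on $k$.

**Lemma 4.** *Put $\Lambda'=(1+(k-\frac54)/W)^n$. For $1\le M\le N$,*
$$E\,Q_M\le\Lambda+4(M-1)\Lambda'.$$

**Proof.** Group the pairs $(w,x)$ with $x\in A_M(w)$ by their full labels, and choose one leader in each group. There are at most $W^n\Lambda$ leaders. Let $R$ be the number of other pairs.

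Choose $I$ by omitting each coordinate independently with probability $\eta=1/(4(k-1))$. Consider a nonleader $(w,x)$ with leader $(v,y)$. Then $\Delta=\|v-w\|_1$ is positive, and
$$f_v(x)\le f_v(y)-\Delta/2 .$$
The random quantity $(k-1)\sum_{i\notin I}|v_i-w_i|$ has mean $\Delta/4$. By Markov's inequality it is less than $\Delta/2$ with probability at least $1/2$.

Suppose this happens. Any $u\in S$ with $u_I=x_I$ and $f_w(u)=f_w(x)$ then satisfies
$$f_v(u)-f_v(x)=(v-w)\cdot(u-x)<\Delta/2,$$
and so $f_v(u)<f_v(y)$. Since $y\in A_M(v)$, there are at most $M-1$ such points $u$. Since also $x\in A_M(w)$, we get $\rho_I(w,x)\le2(M-1)$.

Averaging Theorem 2 over $I$ now gives
$$\frac{R}{2W^n}\le2(M-1)\bigl(\eta+(1-\eta)\lambda\bigr)^n=2(M-1)\Lambda'.$$
The result follows from $E\,Q_M\le\Lambda+R/W^n$. □

At high ranks we need a second moment, in order to discard exceptionally large levels.

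**Lemma 5.** *For $1\le M\le N$, we have $E\,|L_M(w)|^2\le2M^2\Lambda^{k+1}$.*

**Proof.** For $x,y\in S$, the vector $x+ky$ determines both $x$ and $y$. We may thus define $F(x+ky)=f(x)+kf(y)$ on $X=\{x+ky:x,y\in S\}$, and then
$$F_w(x+ky)=f_w(x)+kf_w(y).$$
Group the triples $(w,x,y)$ with $x,y\in L_M(w)$ by the full label of $(w,x+ky)$. There are at most $(W+k^2-1)^n$ groups.

Let $(w,x,y)$ lead a group, and put $t=f_w(x)=f_w(y)$. By Lemma 1, any other member $(w',x',y')$ has $f_w(x')+kf_w(y')<(1+k)t$. Hence $x'$ or $y'$ belongs to $D_M(w)$, a set of at most $M-1$ points.

Among members with a given $y'$, the pairs $(w',x')$ share a full label. By (∗) there are at most $M$ of them. Among members with a given $x'$, the pairs $(w',ky')$ share a full label. Applying (∗) to the set $kS$ and the function $ky\mapsto kf(y)$ again gives at most $M$.

Each group therefore has at most $1+2M(M-1)\le2M^2$ members. Divide by $W^n$ and use Bernoulli's inequality $1+(k^2-1)/W\le\lambda^{k+1}$. □

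Most points of a large level differ from one another in many coordinates. A sparse set $I$ will then separate them, and for such a set the factor $\lambda^{|I|}$ is close to one.

**Lemma 6.** *Let $0<\delta\le1/4$. There is an $M_0\ge3$ with*
$$\log M_0=O_k\bigl(\delta^{-2}(1+\ell)^2\log n\bigr)$$
*such that $E\,Q_M\le(1+6\delta)M$ whenever $M_0\le M\le N$.*

**Proof.** Put
$$H=\frac{2\Lambda^{k+1}}{\delta},\qquad \varepsilon=\frac{\delta}{1+\ell},\qquad d=\left\lceil\frac1\varepsilon\log\frac{2H}{\delta^2}\right\rceil,\qquad M_0=\frac{2(nk)^d}{\delta^2}.$$
Since $\log\Lambda\le\ell$, we have $d=O_k(\delta^{-2}(1+\ell)^2)$. Thus $M_0$ has the stated size.

Let $M_0\le M\le N$. Define $B(w)=A_M(w)$ if $|L_M(w)|\le HM$, and $B(w)=D_M(w)$ otherwise. Lemma 5 gives
$$E\,Q_M-E|B(w)|\le\frac{E|L_M(w)|^2}{HM}\le\delta M. \tag{4}$$

Choose $I$ by including each coordinate independently with probability $\varepsilon$. We claim that, for fixed $w$ and $x\in B(w)$,
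$$P\bigl(\rho_I(w,x)\le(1+\delta)M\bigr)\ge1-\delta. \tag{5}$$
If $x\in D_M(w)$, then $\rho_I(w,x)\le|D_M(w)|<M$ for every $I$.

Otherwise $x\in L_M(w)$ and $|L_M(w)|\le HM$. At most $(nk)^d$ lattice points differ from $x$ in at most $d$ coordinates. Any other point agrees with $x$ on $I$ with probability at most $e^{-\varepsilon d}$. The expected number of $y\in L_M(w)$ with $y_I=x_I$ is therefore at most
$$(nk)^d+HMe^{-\varepsilon d}\le\delta^2M .$$
This number exceeds $\delta M$ with probability at most $\delta$. As fewer than $M$ points are strictly better than $x$, (5) follows.

Combining (5) with Theorem 2, averaged over $I$, gives
$$(1-\delta)E|B(w)|\le(1+\delta)M\bigl(1+\varepsilon(\lambda-1)\bigr)^n\le(1+\delta)Me^{\varepsilon\ell}\le(1+\delta)Me^\delta .$$
By (4), $E\,Q_M/M\le\delta+(1+\delta)e^\delta/(1-\delta)$. The right side is convex in $\delta$, equals $1$ at $0$ and is below $5/2$ at $1/4$. It is thus at most $1+6\delta$ on $[0,1/4]$. □

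**Theorem 7.** *For every $S\subseteq\{1,\dots,k\}^n$ with $N\ge1$ points, every $f:S\to\mathbb R$ and every $W$-spread $w$,*
$$E\,T(f_w)\le\Lambda+\log N+O_k\bigl(n^{-1/(32k^2)}(\Lambda+n)\bigr).$$

**Proof.** Put $\gamma=1/(8k^2)$ and $\delta=n^{-\gamma/4}/4$. In (2), use Lemma 4 for $M<M_0$ and Lemma 6 for $M\ge M_0$. Since $\sum_{M\ge2}1/(M(M-1))=1$, we obtain
$$E\,T(f_w)\le1+\Lambda+4\Lambda'\log M_0+(1+6\delta)\log N. \tag{6}$$
From $W+k-1\le kW$ and $\Lambda\le e^\ell$,
$$\frac{\Lambda'}{\Lambda}=\left(1-\frac1{4(W+k-1)}\right)^n\le e^{-n/(4kW)}\le e^{-2\gamma\ell}\le\Lambda^{-\gamma}e^{-\gamma\ell}.$$
Now $(1+\ell)^2e^{-\gamma\ell}=O_k(1)$ and $\Lambda^{1-\gamma}\le(\Lambda+n)^{1-\gamma}\le(\Lambda+n)n^{-\gamma}$. Hence
$$\Lambda'\log M_0=O_k\bigl((\Lambda+n)n^{-\gamma/2}\log n\bigr)=O_k\bigl((\Lambda+n)n^{-\gamma/4}\bigr).$$
Finally $1+6\delta\log N=O_k(n^{1-\gamma/4})$, because $N\le k^n$. Substitution in (6) completes the proof. □

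### 3.2. Lower bounds

A single objective can force both main terms of Theorem 7, whatever distribution is placed on the $W$ values of the coefficients. The objective is linear except at one point, and that point is always the unique optimum.

**Theorem 8.** *For every $W$-valued random vector $w$ there is a function $f$ on $\{1,\dots,k\}^n$ such that*
$$E\,T(f_w)\ge\Lambda+n\log k-\log\Lambda .$$

**Proof.** Let $C_i$ be a set of exactly $W$ reals containing the possible values of $w_i$, and let $C=\prod_iC_i$. Fix a lattice point $a$. For $c\in C$, define $f^c(x)=-c\cdot x$ for $x\ne a$. Take $f^c(a)$ so low that $a$ is the unique minimizer of $f^c_w$ for every $w\in C$.

The linear function $(w-c)\cdot x$ has
$$Z=k^{\#\{i\,:\,w_i=c_i\}}$$
minimizers on the lattice. Those other than $a$ all take the second smallest value of $f^c_w$. So $P_1=1$ and $P_2\ge Z$. Using (1) and $u-1\ge\log u$,
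$$T(f^c_w)\ge P_2+\sum_{j=3}^K\log\frac{P_j}{P_{j-1}}=P_2-\log P_2+n\log k\ge Z-\log Z+n\log k,$$
where the last step holds because $u-\log u$ increases on $[1,\infty)$.

Choose $c$ uniformly from $C$, independently of $w$. For each $w$, the mean of $Z$ is $(1-1/W+k/W)^n=\Lambda$. Since $u-\log u$ is convex, Jensen's inequality gives the stated bound on average over $c$. It therefore holds for some $c$. □

When $w$ is uniform on $\{1,\dots,W\}^n$, the choice $c=(1,\dots,1)$ works, and the delay is not confined to rare perturbations. The exponent in $Z$ is binomial with mean $n/W$. Chernoff's bound gives $T(f^c_w)\ge Z\ge k^{n/(2W)}$ with probability at least $1-e^{-n/(8W)}$.

Let $V(n,k,W)$ be the infimum, over all $W$-valued random vectors $w$, of $\sup_{S,f}E\,T(f_w)$.

**Corollary 9.** *Fix $k$. As $n\to\infty$, uniformly in $W$,*
$$V(n,k,W)=(1+o(1))\left[\,n\log k+\left(1+\frac{k-1}{W}\right)^n\right],$$
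*and the same formula gives the worst case for independent coefficients, each uniform on $W$ values. For a sequence $W=W(n)$,*

(i) *$V=O(n)$ if and only if $(k-1)n/W\le\log n+O(1)$;*

(ii) *$V$ is polynomially bounded if and only if $W=\Omega(n/\log n)$;*

(iii) *if $(k-1)n/W-\log n\to b\in[-\infty,\infty)$, then $V/n\to\log k+e^b$.*

**Proof.** The formula follows from Theorems 7 and 8, since $\log\Lambda=o(\Lambda+n)$ uniformly. Also $\log\Lambda=n\log(1+\ell/n)$. If either $\ell$ or $\log\Lambda$ is $O(\log n)$, the two differ by $o(1)$. This gives (i)–(iii). □

For integer-valued $f$, the perturbation can be applied without creating false optima. If $w\in\{1,\dots,W\}^n$, every minimizer of $nkWf(x)+w\cdot x$ minimizes $f$, and the range grows by a factor of at most $nkW$. For fixed $k$, a factor $O(n^2/\log n)$ thus suffices to give weak PAS linear expected complexity.

### 3.3. Combinatorial problems

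Theorem 8 uses $f$ to cancel part of the perturbation. We now show that the scale $n/\log n$ persists when the objective is just the total random weight. One example is the weighted form of MAXCLIQUE [5], the problem used in [16] to illustrate small ranges. Its feasible points are the cliques of a given graph.

In this section $w$ is uniform on $\{1,\dots,W\}^n$ and $\Lambda=(1+1/W)^n$. Theorem 7 applies with $k=2$ to subsets of $\{0,1\}^n$, by translation. It also applies to maximization, since $-w$ is $W$-spread.

**Theorem 10.** *Let $n\ge4$. Averaged over $w$, the expected number of weak PAS iterations is at least*

(i) *$W(\Lambda-1)/n$ for minimizing $w\cdot x$ on some fixed $S\subseteq\{0,1\}^n$, and*

(ii) *$(1+1/W)^{\lfloor n/4\rfloor}/(nW)$ for finding a clique of maximum weight in some fixed graph with at most $n$ vertices.*

**Proof.** (i) For $1\le r\le n$, let $S_r$ consist of the zero vector and all vectors with exactly $r$ ones. The zero vector is the unique optimum. By (1), the expected number of iterations for a given $w$ is at least $Z_r$, the number of $r$-sets of minimum weight.

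Let $b_t$ be the number of coordinates of weight $t$. A nonempty set has minimum weight for its size exactly when, for some $t$, it consists of all coordinates of weight below $t$ and a nonempty set of coordinates of weight $t$. Hence
$$\sum_{r=1}^nE\,Z_r=\sum_{t=1}^WE\,(2^{b_t}-1)=W(\Lambda-1),$$
and some $r$ gives the bound.

(ii) Put $m=\lfloor n/4\rfloor$. For $1\le a\le2m$, let $\Gamma_a$ be the disjoint union of the complete $m$-partite graph with parts of size two and a complete graph on $a$ vertices. Write $T_a$ for the expected number of iterations on $\Gamma_a$, given the weights.

Let $Y\le mW$ be the largest clique weight in the multipartite graph, and let $Z$ be the number of its cliques attaining $Y$. Each part with two equal weights doubles $Z$, so $E\,Z=(1+1/W)^m$.

Weight the complete graph by the first $a$ terms of one independent sequence, with partial sums $s_0=0,s_1,\dots,s_{2m}$. If $s_a=Y+1$, the complete graph is the unique optimum and at least $Z$ cliques take the next value. Then $T_a\ge Z$ by (1).

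Condition on the weights of the multipartite graph. We have
$$P(s_a=Y+1)=\frac1W\,P(Y+1-W\le s_{a-1}\le Y)\ge\frac1W\,P(s_{a-1}\le Y<s_a).$$
The last probabilities sum over $a$ to $P(s_{2m}>Y)$. This is at least $1/2$, because $s_{2m}$ is symmetric about $m(W+1)>Y$. It follows that $\sum_aE\,T_a\ge E\,Z/(2W)$. Some $a$ therefore has $E\,T_a\ge E\,Z/(4mW)\ge E\,Z/(nW)$. □

**Corollary 11.** *Let the weights be independent and uniform on $\{1,\dots,W\}$.*

(i) *If $W\sim n/(\alpha\log n)$ for a constant $\alpha>0$, the worst expected number of iterations for minimizing $w\cdot x$, over all $S\subseteq\{0,1\}^n$, is $n^{\max(1,\alpha)+o(1)}$.*

(ii) *For weighted MAXCLIQUE, the worst expected number of iterations over graphs with at most $n$ vertices is polynomially bounded if and only if $W=\Omega(n/\log n)$.*

**Proof.** Theorem 7 gives both upper bounds. In (i) we have $\Lambda=n^{\alpha+o(1)}$, so Theorem 10(i) gives the lower bound $n^{\alpha+o(1)}$. On the full cube the optimum is unique, and (1) gives the lower bound $n\log2$.

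In (ii), suppose that $W\log n/n\to0$ along a subsequence. The bound of Theorem 10(ii) is then eventually at least $2^{\lfloor n/4\rfloor/W}/n^2$, which exceeds every polynomial along that subsequence. □

## 4. Summary

For fixed $k$ and uniform sampling, the linear complexity of weak PAS extends from objectives with distinct values to all objectives perturbed by a $W$-spread linear term, provided $(k-1)n/W\le\log n+O(1)$. No linear perturbation with $W$ values per coefficient gives such a guarantee beyond this threshold. The best achievable worst case is asymptotic to $n\log k+(1+(k-1)/W)^n$. The scale $n/\log n$ also governs 0–1 problems with random costs and weighted MAXCLIQUE. When $k$ grows with $n$, Corollary 3 and Theorem 8 still apply, but we have not determined the exact asymptotics in that case.
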